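\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sph}{\mathbb S^{d-1}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
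\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title{The Sample Complexity of Certifying the Distortion--Rate Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distribution-free lower confidence bounds on the distortion of the best quantizer with $k=e^{dR}$ points in dimension $d$, such as the optimal $k$-means cost. About $k$ samples suffice for a tight bound, and the birthday argument shows that about $\sqrt k$ are needed. We close this gap at low rates: $k^{1-o(1)}$ samples are necessary, even if the bound has to be tight at only one known source. This holds for the standard Gaussian at every rate $R\le0.122$, and for every finite memoryless source and distortion measure below a positive critical rate. We also prove a lower bound at all rates. For the Gaussian and binary symmetric sources it is the smaller of $k$ and the square root of a classical linear programming bound on the size of codes. For the Gaussian source, this exponent is exact at every rate against almost all codebooks. Against all codebooks, it is exact up to an additive constant independent of the rate.
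\end{abstract}

\section{Introduction}

Vector quantization underlies clustering, learned compression and discrete representation learning. The distortion of a trained quantizer is easy to measure on held-out data. To know whether the quantizer can be improved, one also needs a lower bound on the distortion of \emph{every} quantizer of the same size. Since the data distribution is unknown, this bound has to be computed from samples and should be valid without modeling assumptions. We call such a bound a certificate.

Existing certificates solve or relax an empirical quantization problem. \citet{mixon} apply a semidefinite relaxation of $k$-means to random subsamples. \citet{yang} estimate a dual form of the rate--distortion function, and use Gaussian sources of growing dimension to study how many samples this takes. The empirical optimum over $k$ centers is zero until there are more than $k$ samples. Roughly $k$ samples are also enough to learn a near-optimal quantizer \citep{linder,bartlett}.

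Lossless compression suggests that certification could be much cheaper than learning. By counting collisions among about $\sqrt k$ samples, one can confirm that a uniform source on $2k$ symbols is not concentrated on $k$ of them \citep{paninski}. \citet{arora} apply the same reasoning to near-duplicates in order to count the modes of generative models. The birthday argument also shows that one cannot do with fewer samples \citep{mcallester}. The cost of a lossy certificate thus lies between $\sqrt k$ and $k$. To our knowledge its exponent was not known at any positive rate, even for the Gaussian source.

We show that at low rates there is no saving in the exponent: certifying the optimal distortion of a \emph{known} source takes as many samples as learning a quantizer for an unknown one. At high rates a saving reappears. Our lower bound is governed by the singular values of couplings between the source and its reproduction. One question remains open. Above the critical rate we find the exact Gaussian exponent against almost all codebooks, but our bounds against all codebooks do not meet.

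\paragraph{Outline.}
Section~\ref{sec:cert} defines certificates and the spectral rate, and describes the pair statistic used for the upper bounds. Section~\ref{sec:main} states the theorems and explains the construction behind the lower bound. All proofs are in the appendices.

\paragraph{Related Work.}
Plug-in estimation of the rate--distortion function was analyzed by \citet{harrison}, and testing of clusterability was introduced by \citet{alon}. \citet{kong} showed that the best achievable risk of some linear models can be estimated with fewer samples than learning requires. Nearly linear lower bounds are known for estimating support size \citep{vv11} and, by reduction, for testing clusterability \citep{blais}. In those results both hypotheses are composite. They do not apply to a certificate tailored to one source, which is an identity test \citep{vv17}.

Our lower bound uses the second moment method for mixtures of alternatives \citep{ingster}. In the Gaussian case we cancel low-order moments by adding a polynomial restricted to an interval, a device used by \citet{dks} for statistical query lower bounds. Here the degree is proportional to the dimension, and the corrected function for a single codeword need not be a density. Approximate positivity comes from averaging over exponentially many codewords.

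\section{Distortion Certificates}
\label{sec:cert}

\paragraph{Notation.}
Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, and $I(q)$ for the mutual information of a joint law $q$. The set of couplings of $P$ and $\nu$ is $\Pi(P,\nu)$. All limits are taken as $d\to\infty$ with the rate $R>0$ fixed and $k:=\lceil e^{dR}\rceil$. A sequence is \emph{negligible} if it is $O(e^{-cd})$ for some $c>0$.

\paragraph{Certificates.}
Let $\rho:\cX\times\cY\to[0,\infty)$ be a distortion measure and put $\rho_d(x,y):=\frac1d\sum_i\rho(x_i,y_i)$. The distortion of a codebook $C\subset\cY^d$ under a law $Q$ on $\cX^d$ is $\E_Q\min_{y\in C}\rho_d(X,y)$. We denote by $\Delta_k(Q)$ its infimum over codebooks of at most $k$ points. For a law $P$ on $\cX$, let
\[
D(R):=\min\{\E_q\rho(X,Y):\ q\text{ has first marginal }P,\ I(q)\le R\}.
\]

\begin{assumption}\label{as}
One of the following holds.
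\begin{enumerate}[leftmargin=2.5em]
\item[(F)] The alphabets are finite, $P_{\min}:=\min_xP(x)>0$, and $D(R)>D_{\min}:=\E_P\min_y\rho(X,y)$.
\item[(G)] $\cX=\cY=\mathbb R$, $P=\mathcal N(0,1)$ and $\rho(x,y)=(x-y)^2$, so that $D(R)=e^{-2R}$.
\end{enumerate}
\end{assumption}

In both cases $\Delta_k(P^d)\to D(R)$ by the source coding theorem \citep{berger}.

\begin{definition}
Fix $\delta\in(0,1)$. A \emph{certificate} is a statistic $B$ of $n$ samples such that
\[
Q^n\{B\le\Delta_k(Q)\}\ge1-\delta\qquad\text{for every law $Q$ on }\cX^d.
\]
A sequence of certificates $B_d$ is \emph{tight} if $\Prob\{B_d\ge D(R)-\eps\}\to1$ for every $\eps>0$ when the samples come from $P^d$. The \emph{certification exponent} $\alpha(R)$ is the infimum of all $a>0$ for which a tight sequence exists with $n=\lceil e^{ad}\rceil$.
\end{definition}

The certificate may depend on $P$, and its computation is unrestricted. The previously known bounds are
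\[
R/2\le\alpha(R)\le R.
\]
The upper bound follows from uniform convergence. For the lower bound, take $Q$ to be the empirical measure of $k$ draws from $P^d$. It cannot be told from $P^d$ before one of those draws is sampled twice.

\paragraph{Spectral Rate.}
In case (F), fix a minimizer $p$ in the definition of $D(R)$, and let $\nu$ be its second marginal. The function $D$ is convex and nonincreasing, and it eventually equals $D_{\min}<D(R)$. Hence $I(p)=R$. For a complex matrix $A$ of unit Frobenius norm, let $S(A)$ be the entropy of its squared singular values, and let $|A|^2$ be the joint law with entries $|A_{xy}|^2$. We define the \emph{spectral rate}
\begin{equation}\label{eq:LF}
\Lambda(R):=\min\{S(A):\ A\in\mathbb C^{\cX\times\cY},\ |A|^2\in\Pi(P,\nu),\ I(|A|^2)\ge R\}.
\end{equation}
In case (G) we define
\begin{equation}\label{eq:LG}
\Lambda(R):=g(s),\qquad s:=\frac{e^R-1}2,\qquad g(u):=(1+u)\log(1+u)-u\log u.
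\end{equation}
The property that matters most is that $\Lambda(R)\ge2R$ at low rates.

\begin{proposition}\label{prop:rate}
The spectral rate has the following properties.
\begin{enumerate}[label=(\roman*)]
\item In case (F), $\Lambda(R)\ge2R$ whenever $R\le\frac12e^{-16/P_{\min}}$.
\item For the uniform binary source with Hamming distortion and $D=D(R)$, we have $\Lambda(R)=h\big(\frac12-\sqrt{D(1-D)}\big)$. Moreover, $\Lambda(R)\ge2R$ whenever $R\le0.1$.
\item In case (G), $\Lambda(R)\ge2R$ whenever $R\le0.122$. The difference $\Lambda(R)-R$ is positive and increases to $\log(e/2)$.
\end{enumerate}
\end{proposition}

\paragraph{Certificates from Tests.}
Suppose that for each $\eps>0$ we can test $P^d$ against $\{Q:\Delta_k(Q)<D(R)-\eps\}$ with both error probabilities tending to zero, uniformly over the alternative. Let $\eps_d\to0$ slowly. Output $D(R)-\eps_d$ if the test accepts and $0$ otherwise. For large $d$ this is a certificate, and the sequence is tight.

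In case (G), our high-rate tests use the directions of the samples. Let $\sigma$ be the uniform law on the unit sphere $\sph$. For a continuous positive semi-definite kernel $K$ on $\sph$, put
\[
M(Q):=\iint K\,dQ\,dQ,\qquad \hat M_n:=\frac1{n(n-1)}\sum_{i\ne j}K(X_i,X_j).
\]
The alternatives may be singular, so we use kernels for which the mean controls the variance.

\begin{proposition}\label{prop:pair}
Suppose that $M(\sigma)=0$ and $\iint K^2\,dQ\,dQ\le N(1+M(Q))$ for all $Q$. Let $M_0\in(0,1]$ and $z:=\sqrt{2N}/(nM_0)$. Consider the test of $\sigma$ against $\{Q:M(Q)\ge M_0\}$ that rejects when $\hat M_n>M_0/2$. Both of its error probabilities are at most $16(z+z^2)$.
\end{proposition}

\paragraph{Connection to Previous Work.}
The binary formula in Proposition~\ref{prop:rate} is the first linear programming bound of \citet{mrrw} on the rate of codes with relative distance $D$. Formula \eqref{eq:LG} is the bound of \citet{kl} for spherical codes whose minimal angle has sine $e^{-R}$. These functions are known to describe the frequency at which a function can first be localized in a ball \citep{friedman,barg,navon}, and this is why they arise here. The entropy $S(A)$, with arbitrary phases, was used by \citet{salvail} to study quantum embeddings of joint laws.\section{Main Results}
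\label{sec:main}

We state the results and describe the main steps. The lower bound is proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}.

\paragraph{Exact Exponent at Low Rates.}
The first theorem applies at every rate and is sharp at low rates.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as},
\[
\min\{R,\Lambda(R)/2\}\le\alpha(R)\le R.
\]
In particular, $\alpha(R)=R$ for the Gaussian source if $R\le0.122$, for the binary symmetric source if $R\le0.1$, and for every finite source if $R\le\frac12e^{-16/P_{\min}}$.

More precisely, for each $0<a<\min\{R,\Lambda(R)/2\}$ there is an $\eps>0$ such that every sequence of certificates using $\lceil e^{ad}\rceil$ samples satisfies $\limsup_d\Prob\{B_d>D(R)-\eps\}\le\delta$ under $P^d$.
\end{theorem}

\begin{remark}
The informational distortion--rate function of $Q$ at $\log k$ nats is at most $\Delta_k(Q)$. A lower confidence bound for it, which is the target of \citet{yang}, is therefore a certificate, and our lower bound applies to it. Our upper bounds concern only $\Delta_k$.
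\end{remark}

The natural alternative to $P^d$ spreads its mass over small balls around $k$ random codewords. Its density has low-frequency fluctuations, which pairs of samples can detect. We cancel them by perturbing a background component of vanishing mass.

To describe this, let $(\sX,\sigma)$ and $(\sY,\sigma')$ be either two type classes or two copies of $\sph$, with their uniform laws. A kernel on $\sX\times\sY$ is \emph{invariant} if it is unchanged by a simultaneous permutation of coordinates, or by a simultaneous rotation, respectively. We write $\norm\cdot_2$ for its norm in $L^2(\sigma\otimes\sigma')$ and $\norm\cdot_\op$ for its norm as an operator from $L^2(\sigma')$ to $L^2(\sigma)$. We abbreviate $\Lambda:=\Lambda(R)$.

\begin{definition}
An invariant kernel $\psi\ge0$ with integral one is \emph{$(\gamma,c)$-concealable} if $\psi=\chi+\xi$ for bounded, real, invariant kernels $\chi,\xi$ and
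\begin{equation}\label{eq:conceal}
\norm\psi_2^2\le e^{d(R+\gamma)},\qquad
\norm\chi_\op^2\le e^{d(R-\Lambda+\gamma)},\qquad
\max\{\norm\xi_\infty,\norm\xi_2^2\}\le e^{d(R-c)}.
\end{equation}
\end{definition}

The average of $\xi$ over a random codebook is nearly constant, so it can be subtracted from the background. The remaining kernel $\chi$ has a small operator norm, which makes it hard to detect.

\begin{proposition}\label{prop:hide}
Fix $a,\gamma,c>0$ with $a+\gamma<\min\{R,\Lambda/2\}$. Let $n=\lceil e^{ad}\rceil$, and fix a sequence of integers $m=e^{dR+o(d)}$. There are $c',d_0>0$ such that the following holds for every $d\ge d_0$ and every $(\gamma,c)$-concealable $\psi$.

Draw $C=(Y_1,\dots,Y_m)\sim(\sigma')^m$. There are laws $Q_C$ on $\sX$ and an event $\cG$ with $\Prob(\cG)\ge1-e^{-c'd}$ such that
\[
Q_C\Big\{x:\max_i\psi(x,Y_i)>0\Big\}\ge1-\frac2d\quad\text{on }\cG,
\qquad
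\big\lVert\E[Q_C^n\mid\cG]-\sigma^n\big\rVert_{\mathrm{TV}}\le e^{-c'd}.
\]
\end{proposition}

The next result shows that concealment is possible for balls \emph{strictly smaller} than those of an optimal quantizer. This gives the gain in distortion. Put $t_R:=\sqrt{1-e^{-2R}}$.

\begin{proposition}\label{prop:conceal}
For every $\gamma>0$ there is a $c>0$ with the following property.
\begin{enumerate}[label=(\roman*)]
\item In case (F) there is a $\beta>0$ such that, for all large $d$ and all joint types $p'$ with $\norm{p'-p}_1\le\beta$, the normalized indicator of the type class of $p'$ is $(\gamma,c)$-concealable. Here $\sX$ and $\sY$ are the type classes of the marginals of $p'$.
\item In case (G) there is a $t_+\in(t_R,1)$ such that, for all large $d$, the normalized indicator of $\{\ip{x,y}\ge t_+\}$ is $(\gamma,c)$-concealable.
\end{enumerate}
\end{proposition}

\paragraph{High Rates.}
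A restriction on the rate is necessary for the identity $\alpha(R)=R$.

\begin{theorem}\label{thm:high}
In case (G), $\alpha(R)\le R/2+5/4$. In case (F), $\alpha(R)\le H(P)/2$.
\end{theorem}

The finite case is a direct consequence of identity testing. The Gaussian case needs a test whose resolution does not have to be refined as $\eps\to0$. Together with Theorem~\ref{thm:main}, it shows that $\alpha(R)-R/2$ stays between two positive constants as $R\to\infty$.

\paragraph{Exact Exponent against Almost All Codebooks.}
In case (G), define $\alpha_{\rm gen}(R)$ as the infimum of all $a>0$ with the following property. For each $\eps>0$ there are sets $\mathcal C_d\subset(\sph)^k$ with $\sigma^k(\mathcal C_d)\to1$, and tests of $P^d$ with $\lceil e^{ad}\rceil$ samples and uniformly vanishing errors, against all laws $Q$ that have distortion below $D(R)-\eps$ for some codebook whose directions lie in $\mathcal C_d$. The law $Q$ and the lengths of the codewords are arbitrary, and may be chosen after the directions.

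\begin{theorem}\label{thm:gen}
In case (G), $\alpha_{\rm gen}(R)=\min\{R,\Lambda(R)/2\}$ for every $R>0$.
\end{theorem}

The exponent $\Lambda(R)/2$ is attained by a Sobolev test in the sense of \citet{gine}, built from the spherical harmonics of a single degree close to $sd$. Table~\ref{tab} collects the Gaussian results.

\begin{table}[t]
\centering
\caption{Bounds on $\frac1d\log n$ for the standard Gaussian source.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
& Lower bound & Upper bound\\
\midrule
Previously known & $R/2$ & $R$\\
All codebooks, $R\le0.122$ & $R$ & $R$\\
All codebooks, every $R$ & $\min\{R,\Lambda(R)/2\}$ & $\min\{R,R/2+5/4\}$\\
Almost all codebooks, every $R$ & $\min\{R,\Lambda(R)/2\}$ & $\min\{R,\Lambda(R)/2\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Conclusion.}
The square-root saving available in lossless compression disappears at low rates, for the Gaussian source and for every finite memoryless source. We have not determined $\alpha(R)$ exactly when $\Lambda(R)<2R$. By Theorem~\ref{thm:gen}, any improvement of the Gaussian lower bound would have to use codebooks from a set of vanishing measure.

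\appendix

\section{Properties of the Spectral Rate and the Pair Statistic}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
(i) Let $A$ be feasible in \eqref{eq:LF} and put $q:=|A|^2$. Let $1-z$ be the largest squared singular value of $A$, and let $w$ be the entrywise modulus of a corresponding left singular vector. Put $v_y(x):=\sqrt{q(x\mid y)}$. By the triangle inequality, $\E_\nu\ip{v_Y,w}^2\ge1-z$. Since $v_y$ and $w$ are nonnegative unit vectors, $\E_\nu\norm{v_Y-w}^2\le2z$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
R\le I(q)\le\sum_x\frac{\Var_\nu q(x\mid Y)}{P(x)}
\le\sum_x\frac{\E_\nu\big(v_Y(x)^2-w(x)^2\big)^2}{P_{\min}}\le\frac{8z}{P_{\min}}.
\]
If $z\ge2R$, then $S(A)\ge-\log(1-z)\ge2R$. Suppose instead that $z<2R$. The other squared singular values sum to $z$, so
\[
S(A)\ge z\log\frac1z\ge\frac{P_{\min}R}8\log\frac1{2R}\ge2R.
\]

(ii) Here $R=\log2-h(D)$ and $\nu$ is uniform. A feasible $|A|^2$ has a crossover probability $u$ with $u(1-u)\le D(1-D)$. The matrix $AA^*$ has diagonal entries $\frac12$. Its off-diagonal entries have modulus at most $\sqrt{u(1-u)}$, with equality when $A$ is nonnegative. This proves the formula.

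Now put $t:=1-2D$ and $w:=\frac12-\sqrt{D(1-D)}$, so that $t^2=4w(1-w)$. The ratio $R/t^2=\sum_{j\ge1}t^{2j-2}/(2j(2j-1))$ increases in $t$. The ratio $h(w)/(w(1-w))$ is the sum of the convex function $-w^{-1}\log(1-w)$ and its reflection about $\frac12$, so it decreases on $(0,\frac12]$. Hence $\Lambda/R$ decreases in $R$. At $D=0.28$ we have $0.1001<R<0.1003$ and $\Lambda>0.2014$.

(iii) The derivative $\Lambda'(R)=e^R\artanh(e^{-R})$ is decreasing and exceeds one. Also $\Lambda(0+)=0$ and $g(u)=\log(eu)+o(1)$ as $u\to\infty$. So $\Lambda/R$ decreases, and $\Lambda-R$ increases from $0$ to $\log(e/2)$. At $s=0.065$ we have $0.1222<R<0.1223$ and $\Lambda>0.2447$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Write $K(x,x')=\ip{\Phi(x),\Phi(x')}$, $v:=\E_Q\Phi(X)$ and $\Sigma:=\E_Q[\Phi(X)\otimes\Phi(X)]$. Then $\norm v^2=M:=M(Q)$ and $\norm\Sigma_{\rm HS}^2=\iint K^2\,dQ\,dQ$. Therefore $\E_Q\ip{\Phi(X),v}^2\le M\sqrt{N(1+M)}$. The variance formula for U-statistics gives
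\[
\Var\hat M_n\le\frac{4M\sqrt{N(1+M)}}n+\frac{4N(1+M)}{n^2}.
\]
The claim follows from Chebyshev's inequality, since $\sqrt{1+M}/M\le\sqrt2/M_0$ for $M\ge M_0$.
\end{proof}

\section{Lower Bound on the Certification Exponent}
\label{app:lower}

\subsection{Concealing a Random Codebook}

The underlying group acts transitively on $\sX$ and on $\sY$. Integrating an invariant kernel in either variable therefore gives a constant. We use this for the kernels and for their squares.

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
\emph{Step 1. Centering.}
The integral of $\chi$ has modulus at most $\norm\chi_\op$. Subtract it from $\chi$ and add it to $\xi$. Now $\chi$ integrates to zero and $\xi$ integrates to one in each variable. By \eqref{eq:conceal},
\begin{gather*}
\norm\chi_2^2\le L:=4e^{d(R+\gamma)},\qquad \norm\chi_\op^2\le L':=4e^{d(R-\Lambda+\gamma)},\\
\max\{\norm\xi_\infty,\norm\xi_2^2\}\le\tau:=4\max\{1,e^{d(R-c)},e^{d(R-\Lambda+\gamma)}\}.
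\end{gather*}
The assumption on $a+\gamma$ makes all three of
\begin{equation}\label{eq:negl}
\frac\tau m,\qquad\frac{nL}{m^2},\qquad\zeta:=\frac{n^2LL'}{m^2}
\end{equation}
negligible. All estimates below depend on the kernels only through $L,L',\tau$.

\emph{Step 2. The alternatives.}
Let $\eta:=1/d$. Write $\bar\chi(x):=\frac1m\sum_i\chi(x,Y_i)$, and define $\bar\psi$ and $\bar\xi$ in the same way. Set
\[
f_C:=1+(1-\eta)\bar\chi=(1-\eta)\bar\psi+w_C,\qquad w_C:=1-(1-\eta)\bar\xi.
\]
Then $\int f_C\,d\sigma=1$ and $\int w_C\,d\sigma=\eta$. Let $v_C:=\int w_C^-\,d\sigma$, which is at least $\int f_C^-\,d\sigma$. Since $w_C^-\le\tau\ind\{\bar\xi>1+\eta\}$, Bernstein's inequality at each $x$ gives
\begin{equation}\label{eq:neg}
\E v_C\le\tau\exp\{-m\eta^2/(4\tau)\}.
\end{equation}
Let $Q_C$ have density $q_C:=f_C^+/\int f_C^+\,d\sigma$. Then $\norm{f_C-q_C}_1\le2v_C$ and $\norm{f_C}_1\le1+2v_C$. Where $\bar\psi=0$ we have $f_C=w_C$, so
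\begin{equation}\label{eq:cover}
Q_C\{\bar\psi=0\}\le\int w_C^+\,d\sigma=\eta+v_C.
\end{equation}

\emph{Step 3. The good event.}
Define $\kappa(y,y'):=(1-\eta)^2\int\chi(x,y)\chi(x,y')\,d\sigma(x)$. This symmetric kernel satisfies
\[
|\kappa|\le L,\qquad\int\kappa(y,y')\,d\sigma'(y)=0,\qquad\int\kappa(y,y')^2\,d\sigma'(y)\le LL'.
\]
The last bound follows by applying the adjoint of $\chi$ to $\chi(\cdot,y')$. Put
\[
Z_C(y):=\frac{2n}{m^2}\sum_i\kappa(Y_i,y),\qquad \Psi_C:=\int(\cosh Z_C-1)\,d\sigma'.
\]
For large $d$ each summand of $Z_C(y)$ has modulus at most one, by \eqref{eq:negl}. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E e^{\pm Z_C(y)}\le e^{4\zeta/m}$. Hence $\E\Psi_C\le8\zeta/m$. Define
\[
\cG:=\{v_C\le e^{-d}/n,\ \ \Psi_C\le\sqrt\zeta/m\}.
\]
By Markov's inequality, \eqref{eq:negl} and \eqref{eq:neg}, $\Prob(\cG^c)$ is negligible. On $\cG$, the bound \eqref{eq:cover} is at most $2/d$.

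\emph{Step 4. Second moment.}
Let $C'=(Y_1',\dots,Y_m')$ be an independent copy of $C$. Then $\int f_Cf_{C'}\,d\sigma=1+W$, where
\[
W:=\frac1{m^2}\sum_{i,j}\kappa(Y_i,Y_j')
\]
is a degenerate two-sample U-statistic. Fix $C\in\cG$. We have $2nW=\sum_jZ_C(Y_j')$ and $\int Z_C\,d\sigma'=0$. The inequality $e^z\le1+z+2(\cosh z-1)$ gives
\[
\E_{C'}e^{\pm2nW}\le(1+2\Psi_C)^m\le e^{2\sqrt\zeta}.
\]
Since $(e^{|z|}-1)^2\le e^{2z}+e^{-2z}-2$, it follows that
\[
\E_{C'}|1+W|^n\le\E_{C'}e^{n|W|}\le1+\zeta',\qquad\zeta':=\big(2e^{2\sqrt\zeta}-2\big)^{1/2}.
\]
The function $F:=\E[\ind_\cG f_C^{\otimes n}]$ thus satisfies $\int F\,d\sigma^n=\Prob(\cG)$ and $\int F^2\,d\sigma^n\le1+\zeta'$. Consequently
\[
\norm{F-1}_1^2\le\int(F-1)^2\,d\sigma^n\le\zeta'+2\Prob(\cG^c),
\]
which is negligible. On $\cG$, changing one factor at a time gives
\[
\norm{f_C^{\otimes n}-q_C^{\otimes n}}_1\le2nv_C(1+2v_C)^n=O(e^{-d}).
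\]
Combining the last two displays and dividing by $\Prob(\cG)$ completes the proof.
\end{proof}

\subsection{Constructing Concealable Kernels}

Write $T_q$ for the class of sequences of type $q$. On an alphabet of size $r$ there are at most $(d+1)^r$ types, and $(d+1)^{-r}e^{dH(q)}\le|T_q|\le e^{dH(q)}$ \citep[Chapter 2]{ck}. If $\sX,\sY$ are the classes of the marginals of a joint type $q$, then
\begin{equation}\label{eq:types}
\pi(q):=(\sigma\otimes\sigma')(T_q)=e^{-dI(q)+o(d)}.
\end{equation}
The error terms here and below are uniform over types.

\begin{proof}[Proof of Proposition~\ref{prop:conceal}(i)]
By compactness and continuity there is a $\beta_0>0$ with the following property: if the marginals of $|A|^2$ are within $\beta_0$ of $P$ and $\nu$, and $I(|A|^2)\ge R-\beta_0$, then $S(A)\ge\Lambda-\gamma/8$. Fix classes $\sX,\sY$ whose types are within $\beta_0$ of $P,\nu$. Call a joint type $q$ on $\sX\times\sY$ \emph{informative} if $I(q)\ge R-\beta_0$. The kernels $e_q:=\ind_{T_q}/\sqrt{\pi(q)}$ form an orthonormal basis of the invariant kernels.

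\emph{Step 1. Splitting one informative type.}
We claim that for some $c\in(0,\gamma/4]$ and all large $d$, each informative $q$ has real invariant kernels $\chi_q,\xi_q$ with
\begin{equation}\label{eq:split}
e_q=\chi_q+\xi_q,\qquad\norm{\chi_q}_\op^2\le e^{-d(\Lambda-\gamma/2)},\qquad\norm{\xi_q}_2\le e^{-2cd}.
\end{equation}
Both norms equal the corresponding matrix norms divided by $\sqrt{|\sX||\sY|}$. So it suffices to split the matrix $\ind_{T_q}/\sqrt{|T_q|}$, with these bounds on the spectral and Frobenius norms.

Let $z_{xy}$ be independent uniform $(d+1)$th roots of unity, and put $A_{xy}:=z_{xy}\sqrt{q(x,y)}$. Orthogonality of characters gives the following identity of matrices on $\cX^d\times\cY^d$:
\begin{equation}\label{eq:phase}
\frac{\ind_{T_q}}{\sqrt{|T_q|}}=\Big(\frac{e^{dH(q)}}{|T_q|}\Big)^{1/2}\,
\E\Big[A^{\otimes d}\prod_{x,y}z_{xy}^{-dq(x,y)}\Big].
\end{equation}
The prefactor is at most polynomial in $d$.

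As in typical subspace compression \citep{schumacher}, split the singular value decomposition of $A^{\otimes d}$ at the squared singular value $e^{-d(\Lambda-\gamma/4)}$. The lower part has squared spectral norm at most this threshold. To bound the upper part, let $(\lambda_j)$ be the squared singular values of $A$, and draw $J_1,\dots,J_d$ independently from this probability vector. The variables $-\log\lambda_{J_i}$ are nonnegative. They have mean $S(A)\ge\Lambda-\gamma/8$ and second moment at most $|\cX|$. By \eqref{eq:maurer}, the squared Frobenius norm of the upper part is
\[
\Prob\Big\{-\sum_i\log\lambda_{J_i}<d(\Lambda-\gamma/4)\Big\}\le\exp\Big(-\frac{d\gamma^2}{128|\cX|}\Big).
\]
Insert the two parts in \eqref{eq:phase}. Then restrict to $\sX\times\sY$, take real parts, and average over permutations. These three operations do not increase either norm, so \eqref{eq:split} follows.

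\emph{Step 2. Moving the remainder off the informative types.}
Choose $\beta\le\beta_0$ so small that $\norm{p'-p}_1\le\beta$ implies $|I(p')-R|\le\min\{c,\beta_0\}$. Let $V$ be the span of the $e_q$ with $q$ informative, and let $\mathsf P$ be the orthogonal projection onto $V$. Then $\psi=\ind_{T_{p'}}/\pi(p')$ lies in $V$, and $\norm\psi_2^2\le e^{d(R+c)+o(d)}$.

Define a linear map $\mathsf T$ on $V$ by $\mathsf Te_q:=\chi_q$. The dimension of $V$ is at most polynomial in $d$. By \eqref{eq:split}, for every $U\in V$,
\[
\norm{\mathsf TU}_\op^2\le e^{-d(\Lambda-\gamma/2)+o(d)}\norm U_2^2,\qquad
\norm{U-\mathsf TU}_2\le e^{-2cd+o(d)}\norm U_2.
\]
For large $d$ the map $\mathsf{PT}$ is therefore within $\frac12$ of the identity on $V$. Choose $U\in V$ with $\mathsf{PT}U=\psi$ and $\norm U_2\le2\norm\psi_2$. Set
\[
\chi:=\mathsf TU,\qquad\xi:=\psi-\chi=(\mathrm{Id}-\mathsf P)(U-\mathsf TU).
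\]
Then $\norm\chi_\op^2\le e^{d(R+c-\Lambda+\gamma/2)+o(d)}$ and $\norm\xi_2^2\le e^{d(R-3c)+o(d)}$.

The kernel $\xi$ is constant on each $T_q$ and vanishes there if $q$ is informative. On the other classes, \eqref{eq:types} gives
\[
|\xi|\le\norm\xi_2/\sqrt{\pi(q)}\le e^{d(R-3c/2)+o(d)}.
\]
Since $c\le\gamma/4$, all of \eqref{eq:conceal} holds for large $d$.
\end{proof}

For the Gaussian case we use the notation of Appendix~\ref{app:tech}. In particular, we identify an invariant kernel with a function of $t=\ip{x,y}$.

\begin{proof}[Proof of Proposition~\ref{prop:conceal}(ii)]
Choose $u\in(0,s)$ with $g(u)>\Lambda-\gamma/2$. Let $V$ be the space of polynomials of degree at most $ud$, and let $\mathsf P$ be the orthogonal projection onto $V$ in $L^2(\omega)$. By Lemma~\ref{lem:poly}(i) there is a $c\in(0,\gamma/4]$ such that, for large $d$,
\begin{equation}\label{eq:loc}
\norm{r\ind_{\{|t|\ge t_R\}}}_2\le e^{-2cd}\norm r_2\qquad\text{for all }r\in V.
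\end{equation}
Define $t_+>t_R$ by $J(t_+)=R+c$. The normalized indicator $\psi$ of $\{t\ge t_+\}$ has $\norm\psi_2^2=e^{d(R+c)+o(d)}$. Applying \eqref{eq:loc} to $\norm{\mathsf P\psi}_2^2=\ip{\psi,\mathsf P\psi}$ shows that $\norm{\mathsf P\psi}_2\le e^{-2cd}\norm\psi_2$.

By \eqref{eq:loc} again, the map $r\mapsto\mathsf P(r\ind_{\{|t|<t_R\}})$ is within $\frac12$ of the identity on $V$. Hence there is an $r\in V$ such that $\xi:=r\ind_{\{|t|<t_R\}}$ satisfies
\[
\mathsf P\xi=\mathsf P\psi,\qquad\norm\xi_2^2\le\norm r_2^2\le e^{d(R-3c)+o(d)}.
\]
Lemma~\ref{lem:poly}(ii) gives $\norm\xi_\infty\le e^{d(R-3c/2)+o(d)}$. Finally, $\chi:=\psi-\xi$ is orthogonal to $V$. By \eqref{eq:eig},
\[
\norm\chi_\op^2\le\norm\chi_2^2/N_{\lfloor ud\rfloor}\le e^{d(R+c-\Lambda+\gamma/2)+o(d)}.
\]
This proves \eqref{eq:conceal} for large $d$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:gen}]
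Fix $0<a<\min\{R,\Lambda/2\}$, and choose $\gamma>0$ so that $a+\gamma$ satisfies the same bound. We construct $\eps>0$ and a random law $Q$ such that, for large $d$,
\begin{equation}\label{eq:goal}
\Delta_k(Q)<D(R)-\eps\ \text{ always},\qquad\norm{\E Q^n-(P^d)^n}_{\rm TV}\to0.
\end{equation}
A certificate exceeds $D(R)-\eps$ with probability at most $\delta$ under each $Q^n$, and hence under $\E Q^n$. So \eqref{eq:goal} implies the lower bound in Theorem~\ref{thm:main}.

\emph{Case (G).}
Apply Propositions~\ref{prop:conceal}(ii) and~\ref{prop:hide} with $m=k$, and draw $C$ conditionally on $\cG$. Let $Q$ be the law of $\norm ZU$, where $Z\sim P^d$ and $U\sim Q_C$ are independent. Attaching independent radii does not increase total variation, which gives the second part of \eqref{eq:goal}.

Use the codewords $\sqrt d\,t_+Y_i$. If $\ip{U,Y_i}\ge t_+$ for some $i$, the expected distortion given $U$ is at most
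\[
1-2t_+^2\,\E\norm Z/\sqrt d+t_+^2=1-t_+^2+o(1).
\]
Otherwise it is at most $4$, and this case has probability at most $2/d$. Since $1-t_+^2<D(R)$, we obtain \eqref{eq:goal}.

The directions $C$ have law $\sigma^k$ conditioned on an event whose probability tends to one. They therefore lie in any given sets $\mathcal C_d$ with $\sigma^k(\mathcal C_d)\to1$ with probability tending to one. This proves the lower bound in Theorem~\ref{thm:gen}.

\emph{Case (F).}
Mix $p$ with a small multiple of a coupling that has first marginal $P$ and distortion $D_{\min}$. This gives $p^\circ$ with first marginal $P$, with $\norm{p^\circ-p}_1\le\beta/2$, and with $\E_{p^\circ}\rho<D(R)$.

Call a type $P'$ typical if $\norm{P'-P}_1\le d^{-1/4}$. The typical classes have total $P^d$-probability $1-o(1)$. For each typical $P'$, round the numbers $dP'(x)p^\circ(y\mid x)$ to integers while preserving the row sums. This gives a joint type $p'$ with first marginal $P'$ and $\norm{p'-p^\circ}_1=o(1)$.

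Apply Propositions~\ref{prop:conceal}(i) and~\ref{prop:hide} to each such $p'$, with $m=\lfloor k/(d+1)^{|\cX|}\rfloor$. Draw the codebooks independently, each conditioned on its good event, and call the resulting laws $Q_{P'}$. For atypical $P'$, let $Q_{P'}$ be uniform on $T_{P'}$. Put
\[
Q:=\sum_{P'}P^d(T_{P'})\,Q_{P'}.
\]
The union of the codebooks has at most $k$ points and has distortion at most $\E_{p^\circ}\rho+o(1)$ under $Q$.

The types of the $n$ samples have the same law under $\E Q^n$ as under $(P^d)^n$. Given the types, the groups of samples in different classes are independent, and each group has size at most $n$. The total variation distance is thus at most $(d+1)^{|\cX|}e^{-c'd}$, which proves \eqref{eq:goal}.
\end{proof}

\section{Upper Bounds on the Certification Exponent}
\label{app:upper}

Fix $\eps>0$ and $n=\lceil e^{ad}\rceil$. By Section~\ref{sec:cert}, it suffices to construct tests.

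\subsection{Finite Sources}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:high}, case (F)]
Let $a>R$. There are $|\cY|^{dk}$ ordered codebooks of size $k$, and $n/(dk)\to\infty$. By Hoeffding's inequality and a union bound, $\Delta_k$ of the empirical measure is within $\eps/4$ of $\Delta_k(Q)$ with probability tending to one, uniformly in $Q$. Reject when it is below $D(R)-\eps/2$.

Now let $a>H(P)/2$. For large $d$, every alternative is at total variation distance at least $\eps/(2\max\rho)$ from $P^d$. Merge all sequences of atypical type into one symbol. This leaves $N\le e^{dH(P)+o(d)}$ symbols and reduces the distance by $o(1)$. Identity to a known law on $N$ symbols can be tested at distance $\eps'$, with error probabilities at most $1/3$, using $O(\sqrt N/\eps'^2)$ samples \citep{vv17}. A majority vote over $d$ repetitions makes the errors vanish.
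\end{proof}

\subsection{The Gaussian Source}

We first reduce to the sphere. Write $\hat x:=x/\norm x$, with an arbitrary direction for $x=0$. Choose $\beta\in(0,\frac12)$ and $t_+\in(t_R,1)$ such that
\[
(1-2\beta)(1-\beta)(1-t_+^2)>D(R)-\eps.
\]
Suppose that the codebook $y_1,\dots,y_k$ has distortion below $D(R)-\eps$ under $Q$, and define
\[
\Omega:=\{x\in\sph:\ \max_i\ip{x,\hat y_i}\ge t_+\}.
\]
If $\hat x\notin\Omega$, then $\min_i\norm{x-y_i}^2\ge(1-t_+^2)\norm x^2$. Hence $Q\{\norm X^2<(1-\beta)d\}\ge\beta$ or $Q\{\hat X\in\Omega\}\ge\beta$. The first event has vanishing probability under $P^d$, so the first possibility is detected by comparing its empirical frequency with $\beta/2$.

It remains to test $\sigma$ against the laws $Q$ on $\sph$ with $Q(\Omega)\ge\beta$, where $\Omega$ is unknown.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}, case (G)]
Uniformly in the codebook, $\sigma(\Omega)\le ke^{-dJ(t_+)+o(d)}\to0$. Unions of $k$ halfspaces in $\mathbb R^d$ have VC dimension $O(dk\log k)$ \citep{blumer}. For $a>R$, the empirical frequencies of all the sets $\Omega$ therefore converge uniformly to their probabilities. Reject if one of them is at least $\beta/2$.
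\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}, case (G)]
Put $\lambda:=J'(t_R)=t_R/(1-t_R^2)$. Let $\Gamma(t)$ be the multiple of $e^{d\lambda t}$ with $\int\Gamma\omega\,dt=1$. The concave function $\lambda t-J(t)$ is maximal at $t_R$, so Laplace's method gives
\[
\Gamma(t)=e^{d(R+\lambda(t-t_R))+o(d)},\qquad\Gamma(1)\le e^{d(R+1/2)+o(d)}.
\]
Let $K(x,x'):=\Gamma(\ip{x,x'})-1$. This is a positive semi-definite kernel with its constant component removed, so it is positive semi-definite and $M(\sigma)=0$. Since $K^2\le\Gamma(1)\Gamma+1$, Proposition~\ref{prop:pair} applies with $N=2\Gamma(1)$.

Let $Q(\Omega)\ge\beta$. Partition $\Omega$ into at most $k$ cells, each contained in one cap, and discard the cells of zero mass. Let $w_i$ be the mass of cell $i$ under $Q(\cdot\mid\Omega)$, and let $c_i\in\mathbb R^d$ be the mean of $Q$ conditioned on that cell. Then $t_+\le\norm{c_i}\le1$. Put $\mu:=\sum_iw_i\delta_{\hat c_i}$. Keeping only the matching pairs of cells and using Jensen's inequality, we get for large $d$
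\[
\iint\Gamma\,dQ\,d\mu\ge\beta\sum_iw_i^2\,\Gamma(\norm{c_i})\ge\beta\,\Gamma(t_+)/k\ge2.
\]
Next, $\ip{\hat c_i,\hat c_j}-\ip{c_i,c_j}\le1-t_R^2\le1/\lambda$. Another use of Jensen's inequality gives
\[
\iint\Gamma\,d\mu\,d\mu\le e^d\sum_{i,j}w_iw_j\Gamma(\ip{c_i,c_j})\le\beta^{-2}e^d\,(1+M(Q)).
\]
By the Cauchy--Schwarz inequality for $K$,
\[
1\le\Big(\iint K\,dQ\,d\mu\Big)^2\le M(Q)M(\mu)\le\beta^{-2}e^d\,M(Q)(1+M(Q)).
\]
Thus $M(Q)\ge M_0:=\beta^2e^{-d}/2$. The errors in Proposition~\ref{prop:pair} vanish once $a>\frac12(R+\frac12)+1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gen}]
The test for $a>R$ was given above, so let $a>\Lambda/2$. Take an even integer $j=sd+O(1)$, so that $N_j=e^{d\Lambda+o(d)}$.

\emph{Step 1. The statistic.}
Use the kernel $K:=\sqrt{N_j}\,\phi_j+(\phi_j^2-1)$. The first summand is a projection kernel. The kernel $\phi_j^2$ is positive semi-definite by the Schur product theorem and has integral one, so the second summand is also positive semi-definite. Both summands integrate to zero. Since $\phi_j^2\le N_j$, we have $K^2\le6N_j\phi_j^2+3$. Also $\iint\phi_j^2\,dQ\,dQ\le1+M(Q)$. Proposition~\ref{prop:pair} therefore applies with $N=9N_j$. It suffices to show that $M(Q)\ge\beta^2/4$ for all alternatives.

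\emph{Step 2. A witness for one cap.}
By Lemma~\ref{lem:poly}(iii) there is a $c>0$ such that, for large $d$, the polynomial $r:=e^{-d(R/2+2c)}\phi_j$ is at least one on $[t_+,1]$. It is even, so it is positive for $|t|\ge2b_j$. Since $2b_j\to t_R$, Lemma~\ref{lem:poly}(ii) shows that $r\ge-\tau$ everywhere, where $\tau:=e^{-cd}$. Moreover, $\int r\omega\,dt=0$ and $k\norm r_2^2\le2e^{-4cd}$. The truncation $\tilde r:=\min\{r,\tau\}$ satisfies
\[
|\tilde r|\le\tau,\qquad r\ge\tilde r+(1-\tau)\ind_{\{t\ge t_+\}},\qquad
k\int\tilde r\omega\,dt\ge-\frac{k\norm r_2^2}\tau\ge-2e^{-3cd}.
\]

\emph{Step 3. Summing over the codebook.}
Draw directions $Y_1,\dots,Y_k$ independently from $\sigma$, and put
\[
G(x):=\sum_ir(\ip{x,Y_i}),\qquad\tilde G(x):=\sum_i\tilde r(\ip{x,Y_i}).
\]
For fixed $x$ and large $d$, Bernstein's inequality gives $\Prob\{\tilde G(x)<-2/d\}\le\exp(-e^{cd/2})$. Markov's polynomial inequality gives $\norm{r'}_\infty\le j^2\sqrt{N_j}$, so $\tilde G$ is $e^{O(d)}$-Lipschitz. A union bound over a net of size $e^{O(d^2)}$ shows that $\inf_x\tilde G(x)\ge-3/d$ with probability tending to one. In addition, $\E\norm G_{L^2(\sigma)}^2=k\norm r_2^2\to0$.

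Let $\mathcal C_d$ be the set of directions for which $\inf\tilde G\ge-3/d$ and $\norm G_{L^2(\sigma)}\le1$. Then $\sigma^k(\mathcal C_d)\to1$. On $\mathcal C_d$ we have $G\ge(1-\tau)\ind_\Omega-3/d$ everywhere. So $\int G\,dQ\ge\beta/2$ for large $d$ and every $Q$ with $Q(\Omega)\ge\beta$. The function $G$ is a spherical harmonic of degree $j$. By the reproducing property and the Cauchy--Schwarz inequality,
\[
\frac{\beta^2}4\le\Big(\int G\,dQ\Big)^2\le\norm G_{L^2(\sigma)}^2\iint\sqrt{N_j}\,\phi_j\,dQ\,dQ\le M(Q).\qedhere
\]
\end{proof}

\section{Technical Lemmas}
\label{app:tech}

For i.i.d.\ nonnegative variables $Z_1,\dots,Z_d$ and $u>0$, we use the lower tail bound \citep{maurer}
\begin{equation}\label{eq:maurer}
\Prob\Big\{\sum_iZ_i\le d(\E Z_1-u)\Big\}\le\exp\Big(-\frac{du^2}{2\E Z_1^2}\Big).
\end{equation}

We also use the following standard facts about the sphere \citep{dai}, with $d\ge5$. Under $\sigma\otimes\sigma$, the inner product has density $\omega(t)\propto(1-t^2)^{(d-3)/2}$, with a normalizing factor of order $\sqrt d$. Put $J(t):=-\frac12\log(1-t^2)$, so that $J(t_R)=R$. For fixed $t\in(0,1)$, both $\omega(t)$ and $\int_t^1\omega$ equal $e^{-dJ(t)+o(d)}$.

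Let $\phi_j$ be the orthonormal polynomials of $\omega$ with positive leading coefficients. The space of spherical harmonics of degree $j$ has dimension $N_j=\binom{d+j-1}j-\binom{d+j-3}{j-2}$. This is nondecreasing in $j$ and equals $e^{dg(u)+o(d)}$ when $j/d\to u$. The orthogonal projection onto that space has kernel $\sqrt{N_j}\,\phi_j(\ip{x,y})$, and $|\phi_j|\le\sqrt{N_j}$ on $[-1,1]$. Consequently,
\begin{equation}\label{eq:eig}
\Big\lVert\sum_jc_j\phi_j\Big\rVert_\op^2=\sup_j\frac{c_j^2}{N_j}.
\end{equation}
The polynomials satisfy $t\phi_j=b_{j+1}\phi_{j+1}+b_j\phi_{j-1}$, where $b_j\ge0$ and
\[
4b_j^2=1-\frac{(d-2)(d-4)}{(2j+d-2)(2j+d-4)}.
\]
Thus $b_j$ increases in $j$, and $2b_j\to\theta(u):=\sqrt{1-(1+2u)^{-2}}$ when $j/d\to u$. Note that $\theta(s)=t_R$.

\begin{lemma}\label{lem:poly}
The following hold for all large $d$.
\begin{enumerate}[label=(\roman*)]
\item For each $u\in(0,s)$ there is a $c>0$ such that $\norm{r\ind_{\{|t|\ge t_R\}}}_2\le e^{-2cd}\norm r_2$ for every polynomial $r$ of degree at most $ud$.
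\item If $t_d\to t_R$ and $r$ has degree $O(d)$, then $\sup_{|t|\le t_d}|r(t)|\le e^{dR/2+o(d)}\norm r_2$.
\item Let $j=sd+O(1)$ and $t_+\in(t_R,1)$. Then $\phi_j>0$ on $[2b_j,1]$, and there is a $c>0$ such that $\phi_j\ge e^{d(R/2+2c)}$ on $[t_+,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The recurrence gives $\norm{tr}_2\le2b_{i+1}\norm r_2$ when $r$ has degree at most $i$. Choose $u'\in(u,s)$ and put $\ell:=\lfloor(u'-u)d\rfloor$. Then
\[
t_R^\ell\,\norm{r\ind_{\{|t|\ge t_R\}}}_2\le\norm{t^\ell r}_2\le(\theta(u')+o(1))^\ell\,\norm r_2,
\]
and $\theta(u')<t_R$.

(ii) Let $r$ have degree $\ell$, and expand it in the Legendre polynomials of $[-t_d,t_d]$. By the Cauchy--Schwarz inequality,
\[
\sup_{|t|\le t_d}r(t)^2\le\frac{(\ell+1)^2}{2t_d}\int_{-t_d}^{t_d}r^2\,dt\le\frac{(\ell+1)^2}{2t_d\,\omega(t_d)}\norm r_2^2.
\]

(iii) Fix $t\ge2b_j$. For $1\le i\le j$, let $z_i\ge1$ solve $b_i(z_i+1/z_i)=t$. The $z_i$ decrease in $i$. We claim that $\phi_i(t)/\phi_{i-1}(t)\ge z_i$. For $i=1$ the ratio is $t/b_1\ge z_1$. If the claim holds for some $i<j$, then
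\[
b_{i+1}\frac{\phi_{i+1}(t)}{\phi_i(t)}\ge t-\frac{b_i}{z_i}\ge t-\frac{b_{i+1}}{z_{i+1}}=b_{i+1}z_{i+1}.
\]
Hence $\phi_j(t)>0$ and $\log\phi_j(t)\ge\sum_{i=1}^j\arcosh(t/(2b_i))$. By Fatou's lemma,
\[
\liminf_d\frac1d\log\min_{[t_+,1]}\phi_j\ge\int_0^s\arcosh\frac{t_+}{\theta(u)}\,du>\int_0^s\arcosh\frac{t_R}{\theta(u)}\,du.
\]
We evaluate the last integral through its level sets. It equals
\[
\int_0^\infty\theta^{-1}\Big(\frac{t_R}{\cosh z}\Big)dz
=\frac12\int_0^\infty\Big(\frac{\cosh z}{\sqrt{\sinh^2z+e^{-2R}}}-1\Big)dz
=\frac12\lim_{z\to\infty}\big[\arsinh(e^R\sinh z)-z\big]=\frac R2.\qedhere
\]
\end{proof}

\end{document}
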